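\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathord{\bigcirc}}
\newcommand{\F}{\mathord{\Diamond}}
\newcommand{\G}{\mathord{\Box}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\R}{\mathbin{\mathcal{R}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\Start}{\mathsf{start}}
\newcommand{\Step}{\mathsf{step}}
\newcommand{\Clock}{\mathsf{Clock}}
\newcommand{\Shift}{\mathsf{Shift}}
\newcommand{\carry}{\mathsf{carry}}

\title{A Short Proof of the Complexity of\\ HyperCTL Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HyperCTL, now usually called HyperCTL*, is a temporal logic whose formulas
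compare several paths of a system. Finkbeiner, Rabe, and S\'anchez showed that
its model checking problem at each fixed alternation depth $k\geq1$ is complete
for $(k-1)$-fold exponential space. Here the depth counts quantifier blocks,
together with those until and release operators that have a quantifier in their
scope. Their argument takes both bounds from the corresponding theorem for
quantified propositional temporal logic. We give a short direct proof. For the
upper bound, one application of Ramsey's theorem does the work of both B\"uchi
complementation and alternation removal. For the lower bound, one recurrence,
with no initial or final condition, replaces the usual specification of a
yardstick. The proof also gives the NLOGSPACE bound for fixed formulas of
depth~1.
\end{abstract}

\section{Introduction}

Many requirements in security are
\emph{hyperproperties}~\cite{CS10}: they constrain how the executions of a
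system relate to each other. Temporal logics with path variables have become a
standard language for such requirements, largely because finite systems can be
checked against them automatically. The basic result, due to Finkbeiner, Rabe,
and S\'anchez~\cite{FRS13}, determines the cost of this check for HyperCTL. It
is PSPACE-complete at alternation depth~1, and every further alternation adds
one exponential.

The original proof is brief because it translates to and from quantified
propositional temporal logic (QPTL). The reasons why an alternation costs at
most one exponential, and why it costs at least one, remain inside a theorem of
Sistla, Vardi, and Wolper~\cite{SVW87}. Later proofs of the upper bound go
through alternating automata~\cite{FRS15,BMP15}. Proofs of the lower bound build
\emph{yardsticks}~\cite{Sto74,SVW87,Rab16}, which measure the distance between
two marked positions by fitting one full cycle of a counter between them.

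In this paper we prove both bounds without any result on QPTL or on
$\omega$-automata. Each half rests on one lemma, and both lemmas are short for
the same reason: they treat all positions of a word alike. The upper bound uses
graphs without initial states, whose runs display the truth value of a formula
at every position. Negation is then free and a temporal operator costs one bit,
so only a quantifier block needs an argument (Lemma~\ref{lem:project}). The
lower bound uses a counter that starts anywhere and never stops. Its overflows
form an arithmetic progression, and quantifying over all such progressions
shifts a sequence by an exponentially larger distance (Lemma~\ref{lem:clock}).
The theorem is known and the ingredients are classical. Our contribution is an
arrangement in which most of the usual machinery is unnecessary.

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:related} compares
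our argument with earlier ones and identifies what we borrow.
Section~\ref{sec:mc} states and proves the theorem, and
Section~\ref{sec:conclusions} closes with two questions.

\section{HyperCTL}\label{sec:logic}

We use the logic of~\cite{FRS13}, which was renamed HyperCTL* in~\cite{CFK14}.

\subsection{Preliminaries: Kripke structures and space bounds}

A \emph{Kripke structure} $K=(S,s_0,\delta,\AP,L)$ has a finite set $S$ of
states with $s_0\in S$, and gives each state $s$ a nonempty set $\delta(s)$ of
successors and a label $L(s)\subseteq\AP$. We write $|K|\geq2$ for its size. A
\emph{path} is an infinite sequence of labeled states that follows $\delta$. As
in~\cite{FRS13}, propositions outside $\AP$ may take arbitrary values along a
path. For a sequence $w$, or a tuple of sequences, $w[i,\infty]$ is the result
of deleting the first $i$ positions.

Let $g(0,x)=x$ and $g(j+1,x)=2^{g(j,x)}$. The class $j$-EXPSPACE is
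$\bigcup_d\mathrm{NSPACE}(g(j,n^d))$, so $0$-EXPSPACE is PSPACE. We use three
textbook results.
\begin{itemize}
\item \emph{Ramsey}~\cite{Ram30}: if the two-element subsets of an infinite set
  are colored with finitely many colors, then some infinite subset has all its
  two-element subsets of one color.
\item \emph{Savitch}~\cite{Sav70}:
  $\mathrm{NSPACE}(s)\subseteq\mathrm{DSPACE}(s^2)$ for space-constructible
  $s(n)\geq\log n$.
\item \emph{Immerman--Szelepcs\'enyi}~\cite{Imm88,Sze88}: non-reachability in
  directed graphs is in NLOGSPACE.
\end{itemize}

\subsection{Syntax}

With $a$ ranging over propositions and $\pi$ over path variables, the formulas
are
\[
\varphi::=\true\mid a_\pi\mid\neg\varphi\mid\varphi\vee\varphi\mid\X\varphi
\mid\varphi\U\varphi\mid\exists\pi.\,\varphi .
\]
The duals of $\vee,\U,\exists$ are $\wedge,\R,\forall$. We write $\F\varphi$ for
$\true\U\varphi$, $\G$ for the dual of $\F$, and $\oplus$ for exclusive or.
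Using the duals, we can push all negations to the atoms, which gives the
\emph{negation normal form} (NNF). A \emph{specification} is built by Boolean
operators from closed formulas that begin with a quantifier. A formula is
\emph{prenex} if all its quantifiers stand in front.

\subsection{Semantics}

A formula is evaluated on the tuple $\Pi$ of paths assigned to the variables in
scope, listed in the order in which they were bound. Boolean operators have
their usual meaning, and
\[
\begin{array}{lcl}
\Pi\models a_\pi&\text{iff}&a\text{ holds at the first position of the path of }\pi,\\
\Pi\models\X\psi&\text{iff}&\Pi[1,\infty]\models\psi,\\
\Pi\models\psi\U\psi'&\text{iff}&\text{for some }i,\ \Pi[i,\infty]\models\psi'
  \text{ and }\Pi[j,\infty]\models\psi\text{ for all }j<i,\\
\Pi\models\exists\pi.\,\psi&\text{iff}&(\Pi,\rho)\models\psi
  \text{ for some path }\rho\text{ from the current state.}
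\end{array}
\]
The \emph{current state} is the first state of the last path in $\Pi$, or $s_0$
if $\Pi$ is empty. We write $K\models\varphi$ if the empty tuple satisfies the
specification $\varphi$. Deciding this is the \emph{model checking problem}.

\section{Related Proofs}\label{sec:related}

\subsection{QPTL and Automata}

The proofs in~\cite{FRS13,CFK14} reduce model checking to QPTL, which is decided
in~\cite{SVW87} by repeated projection and complementation of B\"uchi automata.
We keep their first step, which turns path quantifiers into guarded quantifiers
over arbitrary sequences. Quantifiers below an until operator need more than
projection and complementation. The direct algorithm of~\cite{FRS15} handles
them with alternating automata and the Miyano--Hayashi
construction~\cite{MH84}. Bozzelli, Maubert, and Pinchinat~\cite{BMP15} use
two-way alternating automata. They also treat past operators and a refined
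measure of depth, which we do not consider.

We work throughout with \emph{temporal testers}~\cite{KPR98}, and
Lemma~\ref{lem:tableau} is their standard construction. The transition profiles
in Lemma~\ref{lem:project}, and the use of Ramsey's theorem, come from the
complementation proofs of B\"uchi~\cite{Buc62} and of~\cite{SVW87}. The closest
relatives of that lemma are the automata of Carton and Michel~\cite{CM03}, whose
runs classify every suffix of the input, and the automata with which Gastin and
Kuske~\cite{GK07} check a modality at all positions. Carton and Michel make the
run on each word unique. We only need all runs to give the same answer, so any
Ramsey factorization will do.

\subsection{Yardsticks}

Using a distance $N$ to operate an $N$-bit counter is the idea of Meyer and
Stockmeyer~\cite{Mey75,Sto74}, and we use it too. It underlies the lower bounds
for QPTL~\cite{SVW87}, quantified CTL~\cite{LM14}, and
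HyperLTL~\cite{Rab16}. In the usual formulation (see~\cite{LM14}), a formula
marks two endpoints, divides the interval into blocks, initializes a counter,
increments it, and makes it reach its last value exactly at the right end. We
keep only the blocks and the increment. Repeating yardsticks along an infinite
word, and using them as a long next operator, also has
precedents~\cite{HV89,GKK05}.

Mascle and Zimmermann~\cite{MZ20} give a short proof of Tower-hardness for
unbounded depth. It relies on the hardness of star-free expressions and does not
determine the complexity at a fixed depth.

\section{Model Checking}\label{sec:mc}

\begin{definition}[Alternation Depth]\label{def:depth}
Consider a branch of the syntax tree of a formula in NNF. Count the pairs of
consecutive quantifiers of different kinds on it, and add the number of
operators $\U,\R$ (including $\F,\G$) on it that lie above a quantifier of the
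branch. The \emph{alternation depth} is one plus the largest such count.
\end{definition}

\begin{theorem}\label{thm:main}
For every fixed $k\geq1$, model checking HyperCTL specifications of alternation
depth $k$ is $(k-1)$-\textup{EXPSPACE}-complete under polynomial-time
reductions. More precisely:
\begin{enumerate}
\item For depth at most $k$, whether $K\models\varphi$ can be decided in
  nondeterministic space $g\big(k-1,O(|\varphi|\log|K|)\big)$.
\item Hardness holds for a fixed Kripke structure with two states and prenex
  specifications with $k$ quantifier blocks whose only temporal operators are
  $\X$, $\F$, and $\G$.
\end{enumerate}
\end{theorem}

For fixed $K$, the first item is the bound
$\mathrm{NSPACE}(g(k-1,|\varphi|))$ of~\cite{FRS13}, where the tower is
understood to have a suitable constant base (see~\cite{CFK14}). For fixed
$\varphi$, it gives NLOGSPACE if $k=1$ and $(k-2)$-EXPSPACE otherwise.

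\paragraph*{A Remark on Alternation Depth}
The definition in~\cite{FRS13} charges for $\U$ and $\R$ even when no quantifier
lies below them. Our depth is never larger, so the first item also holds for
that count. The hardness proof in~\cite{FRS13} does not charge for $\F$ and $\G$
in the quantifier-free part of a prenex formula, and the second item uses
formulas of exactly this form. We do not claim hardness if these operators are
charged as well. Depth~1 would then allow only $\X$, so paths would matter only
up to length $|\varphi|$ and the problem would lie in
$\mathrm{P}^{\mathrm{NP}}$.

\subsection{The Upper Bound}

Fix $K$ and a specification $\varphi$ in NNF in which no variable is bound
twice. Let $n=|\varphi|\log|K|$.

\paragraph*{From paths to words}
A \emph{letter} assigns a state to each variable of $\varphi$, and a truth value
to each atom $a_\pi$ of $\varphi$ with $a\notin\AP$. It takes $O(n)$ bits. Let
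$\Sigma$ be the set of letters. A word in $\Sigma^\omega$ thus has one
\emph{track} for each variable. We use the following \emph{tests}, each of which
depends only on the first two letters:
\begin{itemize}
\item $\true$ and the atoms $a_\pi$;
\item $\Start_\pi$: track $\pi$ begins in the same state as the track of the
  nearest enclosing quantifier, or in $s_0$ if there is none;
\item $\Step_\pi$: the second state on track $\pi$ is a successor of the first.
\end{itemize}
For a set $Y$ of variables, let $w\models\E Y.\,\chi$ mean that $\chi$ holds on
some word that agrees with $w$ outside the tracks in $Y$. Reading $\forall\pi$
as $\neg\exists\pi\neg$, we translate
\[
\exists\pi.\,\psi\qquad\text{into}\qquad
\E\{\pi\}.\ \Start_\pi\wedge\G\Step_\pi\wedge\psi .
\]
This restates the semantics of $\exists\pi$, so it preserves truth whenever the
tracks of the variables in scope carry their paths. A formula has
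\emph{level $j$} if it is built by Boolean and temporal operators from tests
and, when $j>0$, from formulas $\E Y.\,\chi$ with $\chi$ of level $j-1$.

\begin{lemma}\label{lem:level}
An NNF formula $\exists\pi.\,\psi$ of depth at most $k$ translates, up to
equivalence, into a formula $\E Y.\,\chi$ of linear size with $\chi$ of level
$k-1$.
\end{lemma}

\begin{proof}
We use induction on $k$. Descend from the root through
$\exists,\wedge,\vee,\X$, and stop at the first node of any other kind. The
subformula $\theta$ at such a node is a literal or begins with $\forall$, $\U$,
or $\R$. Each outermost quantified subformula of $\theta$, possibly $\theta$
itself, has depth at most $k-1$, because the branch to it has already been
charged once. In particular, there is none if $k=1$. The induction hypothesis,
applied to these subformulas or their negations, gives $\theta$ level $k-1$.

The quantifiers passed during the descent contribute guards of level~0 and
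operators $\E$. We move these operators to the front. This is sound because
$\E\{\pi\}$ commutes with $\X$, and with conjunction and disjunction with a
formula that does not depend on track $\pi$.
\end{proof}

\paragraph*{Testers}
Consider a directed graph on $\Sigma\times\{0,1\}^\ell$ with a set of
\emph{marked} vertices and at most $\ell$ \emph{fairness sets} of vertices. We
call $\ell$ its \emph{width}. A \emph{run} on a word $w$ is an infinite walk,
starting anywhere, that spells $w$ and visits each fairness set infinitely
often. The graph is a \emph{tester} for $\chi$ if
\begin{quote}
every word $w$ has a run, and each run on $w$ starts in a marked vertex if and
only if $w\models\chi$.
\end{quote}
Suffixes of runs are runs. Hence the mark at position $i$ of any run on $w$
gives the truth value $\chi_i$ of $\chi$ on $w[i,\infty]$.

\begin{lemma}\label{lem:tableau}
Every test has a tester of width $1$. If the operands of $\neg$, $\vee$, $\X$,
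or $\U$ have testers, then the result has a tester whose width is at most one
plus the sum of their widths.
\end{lemma}

\begin{proof}
For a test, use one bit and mark the vertices where it is set. An edge requires
the bit at its source to be the value of the test on the letters at its two
ends.

For an operator, run the testers of its operands side by side on the same
letters, keeping all fairness sets. For $\neg$ and $\vee$, combine the marks
accordingly. For $\X\alpha$ and $\alpha\U\beta$, add a bit $b$ that serves as
the new mark. For $\X\alpha$, the edges require $b_i=\alpha_{i+1}$. For
$\alpha\U\beta$, the edges and one new fairness set require
\begin{equation}\label{eq:until}
\G\big(b\leftrightarrow(\beta\vee(\alpha\wedge\X b))\big)\ \wedge\
\G\F(b\to\beta).
\end{equation}
The truth values of $\alpha\U\beta$ satisfy~\eqref{eq:until}, and they are its
only solution $b$. Indeed, if $\alpha\U\beta$ holds at $i$, then $b_i$ follows
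by backward induction from the position that witnesses $\beta$. Conversely, if
$b_i$ holds, then $b$ and $\alpha$ persist until $\beta$ holds, and the second
conjunct ensures that it eventually does.
\end{proof}

\begin{lemma}\label{lem:project}
If $\chi$ has a tester of width $\ell$, then $\E Y.\,\chi$ has a tester of width
$2^{O(n+\ell)}$. Given the old tester, its edges, marks, and fairness set can be
recognized in time $2^{O(n+\ell)}$.
\end{lemma}

\begin{proof}
A walk in the old tester \emph{fits} a word if, at every position of the word,
their letters agree outside $Y$. Thus $w\models\E Y.\,\chi$ iff some run from a
marked vertex fits $w$.

A \emph{profile} is a set of triples $(v,J,v')$, where $v,v'$ are old vertices
and $J$ is a set of fairness sets. It takes $2^{O(n+\ell)}$ bits. The profile
$[u]$ of a word $u$ of length $t\geq1$ consists of the triples $(v_0,J,v_t)$ for
all walks $v_0\dots v_t$ that fit $u$, where $J$ collects the fairness sets met
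by $v_0,\dots,v_{t-1}$. Then $[uu']=[u]\cdot[u']$, where
\[
f\cdot e=\{(v,J\cup J',v'')\mid(v,J,v')\in f,\ (v',J',v'')\in e\}.
\]
Call a pair $(f,e)$ of profiles \emph{good} if there are triples
$(v_0,J_0,v_1)\in f$ and $(v_i,J_i,v_{i+1})\in e$ for all $i\geq1$, such that
$v_0$ is marked and each fairness set belongs to infinitely many $J_i$. Suppose
that
\begin{equation}\label{eq:factor}
w=u_0u_1u_2\cdots\qquad\text{with}\qquad[u_0]=f,\quad[u_1]=[u_2]=\dots=e .
\end{equation}
Then $w\models\E Y.\,\chi$ iff $(f,e)$ is good: a fitting run can be cut into
such triples, and the walks behind such triples can be joined into a fitting
run. Moreover, every word $w=\sigma_0\sigma_1\cdots$ has a
factorization~\eqref{eq:factor} for some $f$ and $e$. To see this, color each
pair $0<i<j$ with $[\sigma_i\cdots\sigma_{j-1}]$ and apply Ramsey's theorem.

The new tester guesses a factorization. Its vertices are the tuples
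$(\sigma,f,e,b)$ of a letter, two profiles, and a bit that signals a cut. A
vertex is marked if $(f,e)$ is good, and the only fairness set is $b=1$. There
is an edge from $(\sigma,f,e,b)$ to $(\sigma',f',e',b')$ if $e'=e$ and
\[
\big(b'=0\ \text{ and }\ f=[\sigma]\cdot f'\big)\qquad\text{or}\qquad
\big(b'=1,\ \ f=[\sigma],\ \text{ and }\ f'=e\big).
\]
Given a run on $w$, cut $w$ before each positive position with $b=1$. By
backward induction, the component $f$ at any position is the profile of the
factor from there to the next cut. So the cuts yield~\eqref{eq:factor} for the
pair $(f,e)$ in the first vertex, and the mark of that vertex is correct.
Conversely, any factorization~\eqref{eq:factor} defines a run in this way, so
every word has one.

Edges are checked directly from their definition. Goodness is a graph search:
view $e$ as a labeled graph, and ask whether some triple of $f$ leads from a
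marked vertex to a vertex that can reach, in $e$, a nonempty closed walk whose
labels cover all fairness sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
The specification is a Boolean combination of closed formulas that begin with
$\exists$ and have depth at most $k$. By Lemma~\ref{lem:level}, each of them is
true iff a certain formula $\chi$ of level $k-1$ holds on some word. The
syntactic transformations that produce $\chi$ take logarithmic space.

By Lemmas~\ref{lem:tableau} and~\ref{lem:project} and induction on $j$, the
subformulas of level $j$ have testers of width $g(j,O(n))$. We store in full
only the testers to which Lemma~\ref{lem:project} is applied, innermost first.
They have level at most $k-2$, so they fit into space $g(k-1,O(n))$. For $k=1$
there are none. Within the same space we can hold a constant number of vertices
of the tester for $\chi$, and recognize its edges, marks, and fairness sets by a
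bottom-up pass through $\chi$.

Now $\chi$ holds on some word iff its tester has a run from a marked vertex. To
check this, guess a walk, one vertex at a time, from a marked vertex to some
vertex $v$, followed by a nonempty walk through each fairness set in turn and
back to $v$. The absence of such a run can be certified in the same space, by
applying the Immerman--Szelepcs\'enyi theorem to the configuration graph of this
procedure. We can therefore evaluate the Boolean combination.
\end{proof}

\subsection{The Lower Bound}

As in~\cite{FRS13}, let $K$ have two states and all four transitions, with a
proposition $p$ that holds in exactly one state. For a path variable $x$, we
abbreviate $\X p_x$ by $x$. No quantifier in this subsection lies below a
temporal operator. Each quantifier therefore ranges, in effect, over all bit
sequences $x_0x_1\cdots$, and the usual prenex laws apply. As before, $\alpha_i$
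is the truth value of a quantifier-free formula $\alpha$ at position $i$.

An \emph{$\exists_j$-formula} is one that the prenex laws turn into a formula
with $j$ alternating, possibly empty, quantifier blocks, the first of them
existential. We define \emph{$\forall_j$-formulas} dually. Both classes are
closed under $\wedge$ and $\vee$, by merging corresponding blocks.

\paragraph*{Clocks and shifts}
An \emph{$N$-clock} is a bit sequence whose ones, or \emph{ticks}, occupy
exactly one residue class modulo $N$. Any residue is allowed. Given $n\geq2$,
put $N_0=n$ and $N_{j+1}=N_j2^{N_j}$, so that $N_j\geq g(j,n)$. Write $\carry$
for $\X(c\U m)$. For quantifier-free $\alpha$ and $\beta$, and with fresh bound
variables, define
\begin{align*}
\Clock_0(z)&=\G\big(z\leftrightarrow\textstyle\bigwedge_{0<i<n}\neg\X^iz\big),\\
\Shift_0(\alpha,\beta)&=\G(\beta\leftrightarrow\X^n\alpha),\\[3pt]
\Clock_{j+1}(z)&=\exists m.\,\exists c.\ \Clock_j(m)\wedge
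  \Shift_j(c,\,c\oplus\carry)\wedge
  \G\big(z\leftrightarrow(m\wedge c\wedge\carry)\big),\\
\Shift_{j+1}(\alpha,\beta)&=\forall r.\ \Clock_{j+1}(r)\to
  \G\big(r\to(\beta\leftrightarrow\X(\neg r\U(r\wedge\alpha)))\big).
\end{align*}
By induction, $\Clock_j$ is an $\exists_j$-formula and $\Shift_j$ is a
$\forall_j$-formula. Indeed, the third line puts an existential block in front
of $\exists_j$- and $\forall_j$-formulas, and the fourth puts a universal
quantifier in front of a negated $\exists_{j+1}$-formula. For fixed $j$, both
have size polynomial in $n$ and the size of their arguments.

\begin{lemma}\label{lem:clock}
$\Clock_j(z)$ holds iff $z$ is an $N_j$-clock, and $\Shift_j(\alpha,\beta)$
holds iff $\alpha_{i+N_j}=\beta_i$ for all $i\geq0$.
\end{lemma}

\begin{proof}
$\Clock_0(z)$ says that ticks are at least $n$ apart and that any $n$
consecutive positions contain a tick. This characterizes $n$-clocks. The claim
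for $\Shift_0$ is immediate.

Assume both claims for $j$, put $N=N_j$, and consider the three conjuncts of
$\Clock_{j+1}(z)$. By the first, the ticks of $m$ cut $c$ into a prefix of
length less than $N$, followed by blocks of length $N$ that each start at a
tick. Read a block as a binary number, most significant bit first. At a position
in a block, $\carry$ holds iff all later bits of that block are~1. Hence
$c\oplus\carry$ spells the value of the block plus one, modulo $2^N$. By the
second conjunct, this is the value of the next block. By the third, $z$ ticks
exactly at the start of each block $1\cdots1$. One of the first $2^N$ blocks has
this form, and it recurs exactly every $2^N$ blocks. So $z$ is an $N2^N$-clock.

Conversely, let $m$ tick at the multiples of $N$, and let $c$ count cyclically
from zero. This satisfies the three conjuncts for one $N2^N$-clock $z$. The
conjuncts remain true when we delete equally long prefixes from $m$, $c$, and
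$z$, and every $N2^N$-clock is a suffix of this $z$.

Finally, at a tick $i$ of an $N_{j+1}$-clock $r$, the formula
$\X(\neg r\U(r\wedge\alpha))$ has the value of $\alpha$ at the next tick, which
is $\alpha_{i+N_{j+1}}$. Every position is a tick of some such clock, so the
claim for $\Shift_{j+1}$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
Take a language in $(k-1)$-EXPSPACE. By Savitch's theorem, it is decided by a
deterministic one-tape machine $M$ that, on input $y$, stays within the first
$g(k-1,n)-1$ cells, where $n\geq|y|+2$ is a suitable polynomial in $|y|$. Put
$N=N_{k-1}$.

Write each configuration as a separator $\#$ followed by $N-1$ cells, with the
state attached to the scanned cell, and let halting configurations repeat
forever. The computation on $y$ becomes an infinite word $\gamma$ over a fixed
alphabet $\Gamma$. The next content of a cell is determined by that cell and its
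two neighbors, and separators stay in place. So there is a function $h$,
depending only on $M$, with
\begin{equation}\label{eq:machine}
\gamma_{i+N+1}=h(\gamma_i,\gamma_{i+1},\gamma_{i+2})\qquad\text{for all }i\geq0 .
\end{equation}
The first configuration is a word $u_0\cdots u_{t-1}$ with $1\leq t\leq n$,
padded with blanks $B$ to length $N$. Let $\varphi_y$ be the following formula,
with $m$ and all $x_a$, for $a\in\Gamma$, existentially quantified:
\begin{align*}
&m\wedge\Clock_{k-1}(m)\wedge
  \G\bigvee_{a\in\Gamma}\Big(x_a\wedge\bigwedge_{b\neq a}\neg x_b\Big)\\
{}\wedge{}&\bigwedge_{i<t}\X^ix_{u_i}\ \wedge\
  \X^t\big((x_B\wedge\neg m)\U(x_\#\wedge m)\big)\\
{}\wedge{}&\bigwedge_{a\in\Gamma}\Shift_{k-1}\Big(\X x_a,\
  \bigvee_{h(b,b',b'')=a}(x_b\wedge\X x_{b'}\wedge\X^2x_{b''})\Big)\\
{}\wedge{}&\F\bigvee_{a\text{ carries an accepting state}}x_a .
\end{align*}
By Lemma~\ref{lem:clock}, the first line says that $m$ ticks at
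$0,N,2N,\dots$ and that the $x_a$ spell a word over $\Gamma$. The second says
that this word begins with $\gamma_0\cdots\gamma_N$, and the third that it
obeys~\eqref{eq:machine}. These conditions hold for $\gamma$ and for no other
word. By the last line, $K\models\varphi_y$ iff $M$ accepts $y$. Moreover,
$\varphi_y$ is an $\exists_k$-formula, and its prenex form can be computed in
polynomial time. Dummy quantifiers fill any empty blocks.

It remains to remove the explicit until operators from the quantifier-free part.
Replace each $\alpha\U\beta$, innermost first, by a fresh variable $b$. Call the
result $\psi$, and let $D$ be the conjunction of the corresponding
formulas~\eqref{eq:until}. For any values of the old variables, $D$ has exactly
one solution $\vec b$. The quantifier-free part is thus equivalent both to
$\exists\vec b.\,D\wedge\psi$ and to $\forall\vec b.\,D\to\psi$. We choose the
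form that matches the innermost block, which leaves $k$ blocks.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusions}

We have derived the complexity of HyperCTL model checking at each fixed
alternation depth from two facts about a quantifier block. It increases the
width of a tester by at most one exponential, because a pair of profiles
determines its truth value. It can also increase the period of a definable clock
by one exponential, because it can guess a cyclic counter.

We have not tried to optimize constants, and profiles store far more information
than a model checker would want to keep. A natural question is whether they can
be pruned enough to make Lemma~\ref{lem:project} useful in practice for
quantifiers below temporal operators. Our proof also leaves aside the exact
complexity under the strictest measure of depth, in which every $\F$ and $\G$ is
charged, even in quantifier-free subformulas.

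\begin{thebibliography}{99}\small

\bibitem{BMP15} L.~Bozzelli, B.~Maubert, and S.~Pinchinat.
Unifying hyper and epistemic temporal logics.
In \emph{FoSSaCS}, 2015. arXiv:1409.2711.

\bibitem{Buc62} J.~R. B\"uchi.
On a decision method in restricted second order arithmetic.
In \emph{Logic, Methodology and Philosophy of Science}. Stanford University
Press, 1962.

\bibitem{CM03} O.~Carton and M.~Michel.
Unambiguous B\"uchi automata.
\emph{Theoretical Computer Science}, 297, 2003.

\bibitem{CFK14} M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski,
M.~N. Rabe, and C.~S\'anchez.
Temporal logics for hyperproperties.
In \emph{POST}, 2014. arXiv:1401.4492.

\bibitem{CS10} M.~R. Clarkson and F.~B. Schneider.
Hyperproperties.
\emph{Journal of Computer Security}, 18(6), 2010.

\bibitem{FRS13} B.~Finkbeiner, M.~N. Rabe, and C.~S\'anchez.
A temporal logic for hyperproperties.
arXiv:1306.6657, 2013.

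\bibitem{FRS15} B.~Finkbeiner, M.~N. Rabe, and C.~S\'anchez.
Algorithms for model checking HyperLTL and HyperCTL*.
In \emph{CAV}, 2015.

\bibitem{GKK05} D.~Gabelaia, R.~Kontchakov, A.~Kurucz, F.~Wolter, and
M.~Zakharyaschev.
Combining spatial and temporal logics: Expressiveness vs.\ complexity.
\emph{Journal of Artificial Intelligence Research}, 23, 2005.

\bibitem{GK07} P.~Gastin and D.~Kuske.
Uniform satisfiability in PSPACE for local temporal logics over Mazurkiewicz
traces.
\emph{Fundamenta Informaticae}, 80, 2007.

\bibitem{HV89} J.~Y. Halpern and M.~Y. Vardi.
The complexity of reasoning about knowledge and time. I. Lower bounds.
\emph{Journal of Computer and System Sciences}, 38(1), 1989.

\bibitem{Imm88} N.~Immerman.
Nondeterministic space is closed under complementation.
\emph{SIAM Journal on Computing}, 17(5), 1988.

\bibitem{KPR98} Y.~Kesten, A.~Pnueli, and L.~Raviv.
Algorithmic verification of linear temporal logic specifications.
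In \emph{ICALP}, 1998.

\bibitem{LM14} F.~Laroussinie and N.~Markey.
Quantified CTL: Expressiveness and complexity.
\emph{Logical Methods in Computer Science}, 10(4), 2014. arXiv:1411.4332.

\bibitem{MZ20} C.~Mascle and M.~Zimmermann.
The keys to decidable HyperLTL satisfiability: Small models or very simple
formulas.
In \emph{CSL}, 2020. arXiv:1907.05070.

\bibitem{Mey75} A.~R. Meyer.
Weak monadic second order theory of successor is not elementary-recursive.
In \emph{Logic Colloquium}, Lecture Notes in Mathematics 453. Springer, 1975.

\bibitem{MH84} S.~Miyano and T.~Hayashi.
Alternating finite automata on $\omega$-words.
\emph{Theoretical Computer Science}, 32, 1984.

\bibitem{Rab16} M.~N. Rabe.
\emph{A Temporal Logic Approach to Information-flow Control}.
PhD thesis, Saarland University, 2016.

\bibitem{Ram30} F.~P. Ramsey.
On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society}, 30, 1930.

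\bibitem{Sav70} W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{Journal of Computer and System Sciences}, 4(2), 1970.

\bibitem{SVW87} A.~P. Sistla, M.~Y. Vardi, and P.~Wolper.
The complementation problem for B\"uchi automata with applications to temporal
logic.
\emph{Theoretical Computer Science}, 49, 1987.

\bibitem{Sto74} L.~J. Stockmeyer.
\emph{The Complexity of Decision Problems in Automata Theory and Logic}.
PhD thesis, MIT, 1974.

\bibitem{Sze88} R.~Szelepcs\'enyi.
The method of forced enumeration for nondeterministic automata.
\emph{Acta Informatica}, 26, 1988.

\end{thebibliography}

\end{document}
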